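\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\cR}{\mathcal R}
\newcommand{\kl}{\mathrm{KL}}
\allowdisplaybreaks

\title{A Note on the Optimal Regret Tail of Capacitated MNL-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how unlikely a large regret can be made in the multinomial logit (MNL)
bandit with $N$ items, horizon $T$ and capacity $K\le N/4$. Up to absolute constants,
the smallest regret that can be guaranteed with probability $1-\delta$ is
$\min\{T,\sqrt{NT}+\sqrt{NT\log(1/\delta)/K}\}$. Thus the factor $1/\sqrt K$, which
Chen and Wang removed from the lower bound on the expected regret, is present in the
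tail. We also find the optimal trade-off between the typical regret of a single policy
and the exponent of its tail. The bounds lose no logarithmic factors and hold for
arbitrarily large preference parameters.

\medskip\noindent
\emph{Keywords:} dynamic assortment selection, multinomial logit choice model,
high-probability regret, tail risk
\end{abstract}

\section{Introduction}

We study the distribution of the regret in the capacitated MNL-bandit. A retailer has
$N$ items. She knows their revenues $r_i\in(0,1]$ and the horizon $T$, but not their
preference parameters $v_i>0$. In period $t$ she offers a set $S_t\subseteq[N]$ with
$|S_t|\le K$ and sees the customer's choice $i_t\in S_t\cup\{0\}$, where $0$ means that
nothing is bought. With $v_0=1$ and $V(S)=\sum_{i\in S}v_i$, the choice probabilities
and the expected revenue are
\[
\Pr[i_t=j]=\frac{v_j}{1+V(S_t)},\qquad
R_v(S)=\frac{\sum_{i\in S}r_iv_i}{1+V(S)}.
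\]
Let $S^*$ maximize $R_v$ over sets of size at most $K$, and put $R^*=R_v(S^*)$. The
regret of a policy is the random variable
\[
\cR=\sum_{t=1}^T\big(R^*-R_v(S_t)\big).
\]

Agrawal et al.\ \cite{AAGZ,AAGZts} gave policies with $\E\cR=\widetilde O(\sqrt{NT})$
when all $v_i\le1$, and proved a lower bound of $\Omega(\sqrt{NT/K})$. Chen and Wang
\cite{CW} raised the lower bound to $\Omega(\min\{\sqrt{NT},T\})$ for $K\le N/4$. In
this range, therefore, a larger capacity does not help in expectation.

The two lower bounds describe different ways to fail. In \cite{AAGZ} the retailer
overlooks one block of $K$ good items, while in \cite{CW} she misjudges many separate
items. This suggests a question: can a larger capacity make a large regret much less
likely, even though it does not reduce the mean? Define the minimax quantile
\[
Q_\delta(N,T,K)=\inf\Big\{x:\ \text{some policy has }\sup_{v,r}\Pr[\cR>x]\le\delta\Big\}.
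\]
Throughout, $c$ and $C$ are positive absolute constants that may change between
occurrences.

\begin{theorem}\label{thm:quantile}
If $K\le N/4$ and $0<\delta\le1/2$, then
\[
c\ \le\ \frac{Q_\delta(N,T,K)}
{\min\big\{T,\ \sqrt{NT}+\sqrt{NT\log(1/\delta)/K}\big\}}\ \le\ C.
\]
\end{theorem}

So both earlier rates are sharp for some quantity: $\sqrt{NT}$ is the typical regret,
and $\sqrt{NT/K}$ is the price of confidence. The policy behind
Theorem~\ref{thm:quantile} depends on $\delta$. The next result, from which
Theorem~\ref{thm:quantile} follows, describes what one policy can do at all confidence
levels at once.

\begin{theorem}\label{thm:tail}
\begin{enumerate}
\item[(a)] Let $1\le K\le N$ and $B\ge\sqrt{NT}$. There is a policy such that
\[
\sup_{v,r}\Pr[\cR>CB+x]\le\exp\Big(-c\,\frac{KBx}{NT}\Big)\qquad\text{for all }x\ge0.
\]
\item[(b)] Let $K\le N/4$, and suppose that a policy has $\sup_{v,r}\Pr[\cR>B]\le1/2$.
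Then $B\ge\min\{\sqrt{NT},T\}/900$, and
\[
\sup_{v,r}\Pr[\cR>x]\ge\frac1{16}\exp\Big(-C\,\frac{KBx}{NT}\Big)
\qquad\text{for all }x\in[B,T/36].
\]
\end{enumerate}
\end{theorem}

\begin{remark}
With $B=\sqrt{NT}$, one policy satisfies $\cR\le C\sqrt{NT}\,(1+\log(1/\delta)/K)$
with probability $1-\delta$, for every $\delta$. In particular, confidence $1-e^{-K}$
costs only a constant factor. Integrating the tail gives $\E\cR=O(\sqrt{NT})$, without
the logarithmic gap noted in \cite{CW}. Conversely, by Markov's inequality, part (b)
applies to every policy with worst-case expected regret at most $B/2$.
\end{remark}

The confidence-bound analyses of the MNL-bandit \cite{AAGZ,SG} require the bounds for
all items to hold together. At failure probability $\delta$ this produces a term of
order at least $\sqrt{NT\log(1/\delta)}$, which Theorem~\ref{thm:quantile} divides by
$\sqrt K$. Those analyses also deteriorate with $v_{\max}=\max\{1,v_1,\dots,v_N\}$.
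For example, Saha and Gaillard \cite{SG} obtain expected regret
$O(\sqrt{\min\{v_{\max},N\}NT}\log T)$ as $T\to\infty$.

For ordinary multi-armed bandits, which correspond to $K=1$, the form of the trade-off
is known. Lower bounds appear in \cite{GL} and \cite[Chapter~17]{LS}, and Simchi-Levi,
Zheng and Zhu \cite{SZZ1,SZZ2} give policies whose tails have the optimal dependence on
$T$. Our contribution is the dependence on the capacity. The closest precedent that we
know for a term $\log(1/\delta)/K$ is the result of Zhou, Chen and Li \cite{ZCL} on
selecting $K$ arms with nearly the best average. There the arms are sampled
separately, the objective is linear, and exploration incurs no regret. A gain of this
kind is not automatic in subset selection: in adversarial subset bandits with
aggregate feedback, the confidence term does not improve with the subset size
\cite{BCC}.

Most of the work lies in Theorem~\ref{thm:tail}(a). Part (b) combines the instances of
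\cite{AAGZ,CW} with a change of measure as in \cite{GL,SZZ2}. We have not optimized
constants. Some restriction on $K$ is needed in part (b), since the minimax expected
regret is $\Theta(\sqrt T)$ when $K=N$ \cite{CWZ}. We do not determine the optimal
tail for $K>N/4$.

\section{Roadmap of the proof}\label{sec:roadmap}

We first construct the policy for Theorem~\ref{thm:tail}(a) and then outline its
analysis. Since $\cR\le T$, we may assume that $B\le T/16$. Set
\[
\epsilon=\frac BT\le\frac1{16},\qquad \kappa=\frac{\epsilon K}{N}=\frac{KB}{NT},\qquad
m=\lceil\kappa T\rceil,\qquad g(z)=\frac{z^{1/4}}{\sqrt\epsilon}.
\]
From $K\le N$ and $B^2\ge NT$ we get
\begin{equation}\label{eq:params}
\kappa\le\epsilon,\qquad N/\epsilon\le B,\qquad K\le\kappa B,\qquad
T/m\le1/\kappa\le B,\qquad m\le2\kappa T.
\end{equation}

\paragraph{Estimates.}
A \emph{tick} of item $i$ is a period in which $i$ is offered and nothing is bought.
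Let $n_i(t)$ be the number of ticks of $i$ before period $t$. Item $i$ is in
\emph{stage} $k\ge0$ while $2^k-1\le n_i(t)<2^{k+1}-1$, so that stage $k$ contains
$2^k$ ticks. Let $X_{ik}$ be the number of purchases of $i$ during its stage $k$.
\emph{Whenever a stage number $k$ is in use, $n$ stands for $2^k$.} Define
\[
\tilde v_{ik}=\frac{X_{ik}+g(n/K)}{n}\Big(1+\frac{g(n)}n\Big).
\]
The estimate $\tilde v_i(t)$ is $0$ during stage $0$ and is $\tilde v_{ik}$ during
stage $k+1$.

\paragraph{Sweeps.}
For $j=1,\dots,m$, \emph{sweep} $j$ splits $\{i:r_i>1-j/m\}$ into at most
$\lceil N/K\rceil$ groups of size at most $K$, and offers each group in turn until a
customer buys nothing. The sweeps are performed in order, and may be interrupted and
resumed. An empty sweep counts as completed. If $j_t$ sweeps are completed before
period $t$, the \emph{floor} is $\phi_t=1-j_t/m$.

\paragraph{The decision in period $t$.}
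The policy maintains a revenue \emph{target} $\rho_t$ and margins
$d_i(t)=(r_i-\rho_t)_+$. The \emph{age} of item $i$ is $\tau_i(t)=1+\sum_sd_i(s)$,
where $s$ ranges over the periods before $t$ and after the latest earlier tick of $i$
(over all $s<t$ if there is no such tick). Compute
\[
\bar v_i(t)=\tilde v_i(t)\big(1+\kappa\tau_i(t)\big),\qquad
\bar R_t=\max_{|S|\le K}R_{\bar v(t)}(S),\qquad
\rho_t=\max\{\bar R_t,\phi_t\}.
\]
\begin{itemize}
\item If $\bar R_t\ge\phi_t$, then $t$ is an \emph{index period}. Offer a maximizer
$S_t$ all of whose items have $r_i\ge\bar R_t$. One exists, because deleting the other
items from a maximizer does not lower its value.
\item Otherwise $t$ is a \emph{sweep period}. Offer the current group of sweep $j_t+1$.
\end{itemize}
Each period requires one static assortment optimization, which takes polynomial time
\cite{RSS}.

Several ingredients have precedents. Estimating $v_i$ by purchases per no-purchase is
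due to \cite{AAGZ}, and is done without repeating assortments in \cite{SG}. As in MOSS
\cite{AB}, the bonus $g$ exceeds the noise only at small sample sizes. A bonus that
grows with the time since the last trial goes back to Sutton \cite{Sutton}. We use it
as a deterministic counterpart of inverse gap weighting \cite{AL,FR}.

\paragraph{Outline.}
We split the regret of period $t$ into $R^*-\rho_t$ and $\rho_t-R_v(S_t)$. The target
is allowed to fall below $R^*$, and we bound the cost when it does. An underestimate
of relative size $\Delta$ is erased by the age bonus at a cost proportional to
$\Delta^2/\kappa$ per tick, and the sweeps give the same bound for gross
underestimates (Lemma~\ref{lem:under}). The age bonus itself costs only $O(B)$,
because it is reset at every tick (Lemma~\ref{lem:over}).

It then suffices to show that $c\kappa$ times the resulting error terms has exponential
moment at most $e^{CK}$. The estimates of different items are dependent, because one
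no-purchase is a tick of up to $K$ items. Lemma~\ref{lem:moments} therefore splits
each error into a purchase part and a tick part. The purchase parts are independent
across items. The tick parts are not, but they enter with weights that sum to at most
one, so convexity suffices for them.

\section{Proof of Theorem \ref{thm:tail}(a)}

Fix $v$ and $r$, and write
\[
V^*=V(S^*),\qquad p_i=\frac{v_i}{1+V^*},\qquad \mu_i=v_i(r_i-R^*)_+,\qquad
y_t=(R^*-\rho_t)_+ .
\]

\subsection{Two properties of the target}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $|S|\le K$, then $\sum_{i\in S}\bar v_i(t)d_i(t)\le\rho_t\le1$. In an
index period the first inequality is an equality for $S=S_t$. Moreover,
$\sum_{i=1}^N\bar v_i(t)d_i(t)\le N/K$ and $\sum_{i=1}^N\mu_i\le N/K$.
\item[(ii)] We have $d_i(t)\le n_i(t)/m$. Hence $d_i(t)=0$ during stage $0$, and
$d_i(t)\le4n/m$ during stage $k+1$.
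\end{enumerate}
\end{lemma}

\begin{proof}
(i) For any nonnegative vector $u$ and any number $\rho$,
\begin{equation}\label{eq:identity}
\Big(1+\sum_{i\in S}u_i\Big)\big(R_u(S)-\rho\big)=\sum_{i\in S}u_i(r_i-\rho)-\rho .
\end{equation}
Apply this with $u=\bar v(t)$ and $\rho=\rho_t$ to the set
$\{i\in S:r_i\ge\rho_t\}$, whose value is at most $\rho_t$. This gives the first two
claims. Averaging over all sets of size $K$ gives the bound $N/K$. The same argument
with $u=v$ and $\rho=R^*$ bounds $\sum_i\mu_i$.

(ii) Item $i$ has received a tick in each sweep $j$ with $m(1-r_i)<j\le j_t$. Therefore
$n_i(t)\ge j_t-m(1-r_i)=m(r_i-\phi_t)\ge m(r_i-\rho_t)$.
\end{proof}

\subsection{A Poisson representation}

We generate the choices from independent unit-rate Poisson processes $\Pi_0$ and
$\Pi_{ik}$, for $i\in[N]$ and $k\ge0$. During a period, $\Pi_0$ runs at speed $1$. For
each offered item $i$, the process $\Pi_{ik}$ of its current stage runs at speed
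$v_i$. All other processes are paused. The first jump ends the period and determines
$i_t$. By memorylessness, this gives the MNL probabilities. After period $T$ we offer
the singletons cyclically forever, so that every stage is eventually completed.

Let $h_{ik}$ be the total duration for which $i$ is on offer during its stage $k$. Then
\[
X_{ik}=\Pi_{ik}(v_ih_{ik}).
\]
Fix $i$. Since offers are determined by the past, the time-change theorem for counting
processes shows that $\Pi_0$, observed only while $i$ is on offer, is again a
unit-rate Poisson process. Its jumps are the ticks of $i$. Hence
$h_{i0},h_{i1},\dots$ are independent, and $h_{ik}\sim\mathrm{Gamma}(n,1)$. We use
nothing else about the joint law of the $h_{ik}$.

Put $D^-_{ik}=\sup_{u\le v_in}(u-\Pi_{ik}(u))$ and
$D^+_{ik}=\sup_{u\le2v_in}(\Pi_{ik}(u)-u)$, and define
\begin{align*}
U_i&=\sum_{k\ge0}\frac{\big(D^-_{ik}-g(n/K)-\epsilon v_in\big)_+^2}{v_in},&
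U_i'&=\sum_{k\ge0}\frac{\big(n-h_{ik}-\frac14\min\{g(n),n\}-\epsilon n\big)_+^2}{n},\\
W_i&=\sum_{k\ge0}\big(D^+_{ik}-2\epsilon v_in\big)_+,&
W_i'&=\sum_{k\ge0}\big(h_{ik}-n-\epsilon n\big)_+,
\qquad L_i=\sum_{k\ge0}n\,\I[h_{ik}>2n].
\end{align*}
The variables $U_i$ and $U_i'$ control underestimation of $v_i$, and the other three
control overestimation.

\begin{lemma}\label{lem:moments}
The pairs $(U_i,W_i)$, $i\in[N]$, are independent. For every $i$,
\[
\E e^{U_i/4}\le e^{CKv_i},\qquad
\max\big\{\E e^{U_i'/4},\ \E e^{\epsilon W_i/4},\ \E e^{\epsilon W_i'/4},\
\E e^{L_i/10}\big\}\le C.
\]
\end{lemma}

\begin{proof}
The pair $(U_i,W_i)$ is a function of $(\Pi_{ik})_{k\ge0}$ alone, which proves the
first claim. Each of the five series has independent terms, so it suffices to bound
the moments term by term.

\emph{The variables $U_i$ and $U_i'$.}
Chernoff's method, combined with Doob's inequality for the supremum, gives
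$\Pr[D>y]\le e^{-y^2/(2\sigma^2)}$ for $y\ge0$ in both cases
$(D,\sigma^2)=(D^-_{ik},v_in)$ and $(D,\sigma^2)=(n-h_{ik},n)$. For $b\ge0$, the
variable $Y=(D-b)_+^2/\sigma^2$ then has $\Pr[Y>y]\le e^{-b^2/(2\sigma^2)}e^{-y/2}$.
Integrating gives
\[
\E e^{Y/4}\le1+e^{-b^2/(2\sigma^2)}.
\]
For $U_i$, put $z_k=\epsilon^2v_in$. Then $b^2/\sigma^2\ge(Kv_iz_k)^{-1/2}+z_k$.
Since $e^{-y/2}\le3/y^2$ for $y>0$ and $z_{k+1}=2z_k$,
\[
\log\E e^{U_i/4}\le3Kv_i\sum_kz_ke^{-z_k/2}\le CKv_i .
\]
For $U_i'$, put $z_k=\epsilon^2n$. Then
$b^2/\sigma^2\ge\frac1{16}\min\{z_k^{-1/2},n\}+z_k$, and so
\[
\log\E e^{U_i'/4}\le\sum_ke^{-n/32}
+\sum_k\exp\big(-z_k^{-1/2}/32-z_k/2\big)\le C.
\]

\emph{The variables $W_i$ and $W_i'$.}
Each term has the form $Y=(D-\epsilon\ell)_+$, where $(D,\ell)=(D^+_{ik},2v_in)$ or
$(D,\ell)=(h_{ik}-n,n)$. In both cases Chernoff's method gives
$\Pr[D>y]\le e^{-\alpha y+\alpha^2\ell}$ for $0\le\alpha\le1/2$. For
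$\epsilon/2\le\alpha\le1/2$, integration yields
\[
\E e^{\epsilon Y/4}\le1+\frac{\epsilon}{2\alpha}\,e^{\alpha^2\ell-\alpha\epsilon\ell}.
\]
If $\ell\ge\epsilon^{-2}$, take $\alpha=\epsilon/2$ to get $1+e^{-\epsilon^2\ell/4}$.
If $1\le\ell<\epsilon^{-2}$, take $\alpha=1/(2\sqrt\ell)$ to get
$1+2\epsilon\sqrt\ell$. The case $\ell<1$ occurs only for $W_i$, and there
$Y\le\Pi_{ik}(\ell)$ gives $\E e^{\epsilon Y/4}\le e^\ell$. Since $\ell$ doubles with
$k$, the product of these bounds is at most $C$.

\emph{The variable $L_i$.}
We have $\Pr[h_{ik}>2n]\le e^{-n}\E e^{h_{ik}/2}=(2/e)^n$. Therefore
$\E e^{L_i/10}\le\prod_k\big(1+(2e^{-0.9})^n\big)\le C$.
\end{proof}

\subsection{The cost of a low target}

\begin{lemma}\label{lem:under}
On every sample path,
\[
\sum_{t=1}^Ty_t\le4B+\frac{128}\kappa\sum_{i\in S^*}\Big(\frac{U_i}{1+V^*}+p_iU_i'\Big).
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:identity} and Lemma~\ref{lem:basic}(i),
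$(1+V^*)(R^*-\rho_t)\le\sum_{i\in S^*}(v_i-\bar v_i(t))d_i(t)$. Since
$\sum_{i\in S^*}p_id_i(t)\le1$, it follows that
\begin{equation}\label{eq:yt}
y_t\le4\epsilon+\sum_{i\in S^*}p_i\,d_i(t)\Big(1-4\epsilon-\frac{\bar v_i(t)}{v_i}\Big)_+ .
\end{equation}
Fix $i\in S^*$. Its stage $0$ contributes nothing, by Lemma~\ref{lem:basic}(ii). Let
$\Delta_k=(1-4\epsilon-\tilde v_{ik}/v_i)_+$. We claim that
\begin{equation}\label{eq:stage}
\sum_{t\le T\text{ in stage }k+1}d_i(t)\Big(1-4\epsilon-\frac{\bar v_i(t)}{v_i}\Big)_+
\le\frac{16n\Delta_k^2}{\kappa}.
\end{equation}
If $\Delta_k>1/4$, each summand is at most $4n\Delta_k/m$ by
Lemma~\ref{lem:basic}(ii). The sum is then at most
$4n\Delta_k/\kappa\le16n\Delta_k^2/\kappa$.

If $\Delta_k\le1/4$, then $\tilde v_{ik}/v_i\ge1/2$, so each summand is at most
$d_i(t)(\Delta_k-\kappa\tau_i(t)/2)_+$. Cut the stage after each tick of $i$, into at
most $2n$ runs. Because $d_i(t)\le1$, the age $\tau_i(t)$ is at least the sum of the
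$d_i(s)$ over the current run up to and including $t$. Each run therefore contributes
at most $\int_0^\infty(\Delta_k-\kappa u/2)_+\,du=\Delta_k^2/\kappa$. This proves
Eq.~\eqref{eq:stage}.

Next we bound $\Delta_k$. Let
\[
\beta=\frac{(D^-_{ik}-g(n/K))_+}{v_in},\qquad
\beta'=\Big(1-\frac{h_{ik}}n\Big)_+,\qquad
\gamma=\min\Big\{\frac{g(n)}n,1\Big\}.
\]
Since $X_{ik}\ge\Pi_{ik}(v_i\min\{h_{ik},n\})\ge v_in(1-\beta')-D^-_{ik}$, we have
$\tilde v_{ik}/v_i\ge(1-\beta-\beta')_+(1+\gamma)$. If $\beta+\beta'\le1/2$, this
gives $1-\tilde v_{ik}/v_i\le\beta+\beta'-\gamma/2$. Otherwise it gives
$1-\tilde v_{ik}/v_i\le\beta+\beta'\le2(\beta+\beta')-\gamma/2$. In both cases,
\[
\Delta_k\le2(\beta-\epsilon)_++2(\beta'-\gamma/4-\epsilon)_+ .
\]
Squaring and summing gives $\sum_kn\Delta_k^2\le8(U_i/v_i+U_i')$. Together with
Eqs.~\eqref{eq:yt} and \eqref{eq:stage}, this proves the lemma.
\end{proof}

\subsection{The cost of missing the target}

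Let $s_i$ be the number of purchases of item $i$ in the first $T$ periods, and put
$\omega_i=\min\{\kappa,s_i/T\}$. These weights are random, and $\sum_i\omega_i\le1$.

\begin{lemma}\label{lem:over}
There is a random variable $M$ with $\E e^{M/2}\le1$ such that
\[
\sum_{t=1}^T\big(\rho_t-R_v(S_t)\big)\le66B+M+\sum_{t=1}^Ty_t
+4\sum_{i=1}^N\big(W_i+\mu_iW_i'\big)+\frac{16}\kappa\sum_{i=1}^N\omega_iL_i .
\]
\end{lemma}

\begin{proof}
We omit the argument $t$ where it is clear. Let $q_t=1/(1+V(S_t))$ and
$I_t=\I[i_t=0]$.

\emph{Step 1: charging the loss to no-purchases.}
In a sweep period every offered item has $r_i>\rho_t-1/m$, so
Eq.~\eqref{eq:identity} gives $\rho_t-R_v(S_t)\le q_t+1/m$. In an index period,
Eq.~\eqref{eq:identity} and Lemma~\ref{lem:basic}(i) give
$\rho_t-R_v(S_t)=q_t\sum_{i\in S_t}d_i(\bar v_i-v_i)$. Set $a_t=1$ in sweep periods,
and
\[
a_t=\Big(\sum_{i\in S_t}d_i(\bar v_i-v_i)-3\epsilon-(3\epsilon+y_t)V(S_t)\Big)_+
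\]
in index periods. Then $a_t\in[0,1]$ is determined before the choice $i_t$, and in
every period
\begin{equation}\label{eq:period}
\rho_t-R_v(S_t)\le q_ta_t+3\epsilon+y_t+1/m .
\end{equation}
Given the past, $e^{-I_ta_t}$ has mean $1-q_t(1-e^{-a_t})\le e^{-q_ta_t/2}$. Hence
$M=\sum_t(q_t-2I_t)a_t$ satisfies $\E e^{M/2}\le1$. By Eqs.~\eqref{eq:params} and
\eqref{eq:period}, it now suffices to prove
\begin{equation}\label{eq:goal}
\sum_{t=1}^TI_ta_t\le31B+\sum_{i=1}^N\Big(2W_i+2\mu_iW_i'+\frac{8\omega_iL_i}\kappa\Big).
\end{equation}

\emph{Step 2: the charge to one item.}
Consider an index period and an item $i\in S_t$ in stage $k+1$. Items in stage $0$
have $d_i=0$ and can be ignored. By definition,
\[
\bar v_i-\frac{X_{ik}}n=\frac{g(n/K)}n+\frac{X_{ik}+g(n/K)}n\cdot\frac{g(n)}n
+\kappa\tau_i\tilde v_i .
\]
Let $g_0(z)=g(z)\,\I[z<\epsilon^{-2}]$, so that $g(z)\le\epsilon z+g_0(z)$. Using
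$d_i\le1$, $d_i\bar v_i\le1$ and $\kappa\le\epsilon$, we obtain
\begin{equation}\label{eq:bonus}
d_i\Big(\bar v_i-\frac{X_{ik}}n\Big)\le\frac\epsilon K+2\epsilon d_i\bar v_i
+\frac{g_0(n/K)+g_0(n)}n+\kappa\tilde v_i(\tau_i-1).
\end{equation}
The first two terms on the right sum to at most $3\epsilon$ over $S_t$.

Let $w_{ik}$ and $w'_{ik}$ be the $k$th terms of $W_i$ and $W_i'$. Suppose first that
$h_{ik}\le2n$. Then $w'_{ik}\le n$ and
\[
X_{ik}\le v_ih_{ik}+D^+_{ik}\le(1+3\epsilon)v_in+w_{ik}+v_iw'_{ik}.
\]
Since $v_id_i\le\mu_i+v_iy_t$, it follows that
\begin{equation}\label{eq:short}
d_i\Big(\frac{X_{ik}}n-v_i\Big)\le(3\epsilon+y_t)v_i+\frac{w_{ik}+\mu_iw'_{ik}}n .
\end{equation}
If instead $h_{ik}>2n$, we use both parts of Lemma~\ref{lem:basic}, together with
$X_{ik}\le s_i$, to get
\begin{equation}\label{eq:long}
d_i\Big(\frac{X_{ik}}n-v_i\Big)\le\frac{d_iX_{ik}}n
\le\min\Big\{1,\frac{4s_i}m\Big\}\le\frac{4\omega_i}\kappa .
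\end{equation}
Eqs.~\eqref{eq:bonus}--\eqref{eq:long} show that $a_t\le\sum_{i\in S_t}f_i(t)$, where
$f_i(t)=0$ in stage $0$, and in stage $k+1$
\[
f_i(t)=\kappa\tilde v_i(\tau_i-1)+\frac{g_0(n/K)+g_0(n)}n
+\frac{w_{ik}+\mu_iw'_{ik}}n+\frac{4\omega_i}\kappa\,\I[h_{ik}>2n].
\]

\emph{Step 3: summing over ticks.}
The index periods contribute to the left side of Eq.~\eqref{eq:goal} at most the sum
of $f_i(t)$ over all items $i$ and all ticks $t\le T$ of $i$. The estimate
$\tilde v_i$ is constant between ticks, and the age is reset at each tick. So the
first term of $f_i$ contributes at most
\[
\kappa\sum_{s=1}^T\sum_{i=1}^N\tilde v_i(s)d_i(s)\le\kappa T\cdot\frac NK=B,
\]
by Lemma~\ref{lem:basic}(i). For the other terms, recall that stage $k+1$ has $2n$
ticks. The nonzero terms of $\sum_kg_0(n/K)$, and those of $\sum_kg_0(n)$, are below
$1/\epsilon$ and grow with ratio $2^{1/4}$, so each sum is at most $6.5/\epsilon$. The
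second term of $f_i$ therefore contributes at most $26N/\epsilon\le26B$. The last two
terms contribute at most the sum over $i$ in Eq.~\eqref{eq:goal}. Finally, the sweep
periods contain at most $m\lceil N/K\rceil\le4B$ no-purchases. This proves
Eq.~\eqref{eq:goal}.
\end{proof}

\subsection{Combining the bounds}

Define the nonnegative random variables
\begin{align*}
Y_1&=\frac1{1+V^*}\sum_{i\in S^*}\frac{U_i}4,&
Y_2&=\frac KN\sum_{i=1}^N\frac{\epsilon W_i}4,&
Y_3&=\sum_{i\in S^*}p_i\frac{U_i'}4,\\
Y_4&=\sum_{i=1}^N\frac{K\mu_i}N\cdot\frac{\epsilon W_i'}4,&
Y_5&=\sum_{i=1}^N\omega_i\frac{L_i}{10},&
Y_6&=\frac{M_+}2 .
\end{align*}
Since $\cR\le\sum_ty_t+\sum_t(\rho_t-R_v(S_t))$, Lemmas~\ref{lem:under} and
\ref{lem:over} give
\begin{equation}\label{eq:total}
\kappa(\cR-74B)\le1024\,(Y_1+\dots+Y_6).
\end{equation}
We check that $\E e^{Y_j}\le e^{CK}$ for each $j$. For the first two, independence,
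Jensen's inequality and Lemma~\ref{lem:moments} give
\[
\E e^{Y_1}\le\prod_{i\in S^*}e^{CKv_i/(1+V^*)}\le e^{CK},\qquad
\E e^{Y_2}\le\big(C^{K/N}\big)^N=C^K.
\]
For the next three we use the pointwise inequality
$\exp(\sum_i\nu_i\xi_i)\le1+\sum_i\nu_ie^{\xi_i}$. It holds by convexity whenever
$\nu_i\ge0$ and $\sum_i\nu_i\le1$. The weights in $Y_3$ and $Y_4$ are deterministic,
and their sums are at most one by the definition of $p_i$ and by
Lemma~\ref{lem:basic}(i). So $\E e^{Y_3}$ and $\E e^{Y_4}$ are at most $C$. The
weights in $Y_5$ are random but bounded by $\kappa$, so
\[
\E e^{Y_5}\le1+\kappa\sum_{i=1}^N\E e^{L_i/10}\le1+C\kappa N\le1+CK.
\]
Lastly, $\E e^{Y_6}\le2$.

Eq.~\eqref{eq:total}, convexity and $K\le\kappa B$ now give
\[
\E\exp\Big(\frac{\kappa(\cR-74B)}{6144}\Big)\le\frac16\sum_{j=1}^6\E e^{Y_j}
\le e^{CK}\le e^{C\kappa B}.
\]
As $\kappa=KB/(NT)$, Markov's inequality proves Theorem~\ref{thm:tail}(a).\qed

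\section{Proofs of Theorem \ref{thm:tail}(b) and Theorem \ref{thm:quantile}}

\subsection{Regret and KL-divergence}

All instances in this section have $r_i=1$ and $1/K\le v_i\le2/K$. Following
\cite{CW}, we enlarge each $S_t$ by a fixed rule to a set $\widetilde S_t$ of size
$K$, which can only increase its revenue. Let
$\widetilde N_i=\sum_t\I[i\in\widetilde S_t]$, so that $\sum_i\widetilde N_i=KT$. For
$0<\eta\le1/2$, let $P_S$ and $\E_S$ refer to the instance with $v_i=(1+\eta)/K$ on
$S$ and $v_i=1/K$ elsewhere.

Suppose that $|S|=K$ and that every parameter in $S$ exceeds every parameter outside
$S$ by at least $\eta/K$. As in \cite[Lemma~1]{CW},
\[
R_v(S)-R_v(\widetilde S_t)=\frac{V(S)-V(\widetilde S_t)}{(1+V(S))(1+V(\widetilde S_t))}
\ge\frac{\eta\,|\widetilde S_t\setminus S|}{9K}.
\]
Summing over $t$ gives
\begin{equation}\label{eq:count}
\cR\ge\frac\eta{9K}\sum_{i\notin S}\widetilde N_i
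=\frac\eta{9K}\Big(KT-\sum_{i\in S}\widetilde N_i\Big).
\end{equation}
Next let $v'\ge v$ coordinatewise, and let $V'(S)=\sum_{i\in S}v_i'$. When $S$ is
offered, the KL-divergence from the choice distribution under $v$ to that under $v'$ is
\begin{equation}\label{eq:kl}
\log\frac{1+V'(S)}{1+V(S)}-\sum_{i\in S}\frac{v_i\log(v_i'/v_i)}{1+V(S)}
\le\sum_{i\in S}\frac{v_i'-v_i-v_i\log(v_i'/v_i)}{1+V(S)}
\le\sum_{i\in S}\frac{(v_i'-v_i)^2}{2v_i}.
\end{equation}
Here we used $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$.

\subsection{The median}

The bound on $B$ is the neighboring-set argument of \cite{CW}, stated in probability.
Take $\eta=\frac1{10}\min\{1,\sqrt{N/T}\}$. Draw a uniform set $S'$ of size $K-1$ and
a uniform item $i\notin S'$. Then $S=S'\cup\{i\}$ is a uniform set of size $K$, and
$i$ is uniform in $S$. The average of $\E_{S'}\widetilde N_i$ over this draw is at
most $KT/(N-K+1)\le4KT/(3N)\le T/3$. By Eq.~\eqref{eq:kl} and the chain rule,
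$\kl(P_{S'}\|P_S)\le\eta^2\E_{S'}[\widetilde N_i]/(2K)$. Pinsker's and Jensen's
inequalities then give
\[
\binom NK^{-1}\sum_{|S|=K}\E_S\Big[\frac1K\sum_{i\in S}\widetilde N_i\Big]
\le\frac T3+T\eta\sqrt{\frac T{3N}}\le\frac{2T}5 .
\]
By Markov's inequality, for some $S$ the event $\sum_{i\in S}\widetilde N_i<0.9KT$ has
$P_S$-probability at least $5/9$. On this event $\cR>\eta T/90$, by
Eq.~\eqref{eq:count}. Hence $B\ge\eta T/90=\min\{\sqrt{NT},T\}/900$.

\subsection{The tail}

Let $B\le x\le T/36$, and now take $\eta=18x/T\le1/2$. Let $J=\lfloor N/K\rfloor-1$,
so that $J\ge3$ and $J\ge N/(2K)$. Choose disjoint blocks $G_0,\dots,G_J$ of size
$K$. Put $Z_j=\sum_{i\in G_j}\widetilde N_i$ and $P=P_{G_0}$.

By the hypothesis and Eq.~\eqref{eq:count}, $\sum_{j\ge1}Z_j\le9KB/\eta$ with
$P$-probability at least $1/2$. When this holds, at least half of the blocks $j\ge1$
have $Z_j\le z:=18KB/(\eta J)$. We can therefore fix $j\ge1$ such that the event
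$A=\{Z_j\le z\}$ has $P(A)\ge1/4$.

Let $P'$ be the law obtained by raising the parameters in $G_j$ to $(1+2\eta)/K$.
Under $P'$, Eq.~\eqref{eq:count} applies with $S=G_j$, and on $A$ it gives
\[
\cR\ge\frac\eta{9K}(KT-z)=2x-\frac{2B}J>x .
\]
To bound $P'(A)$, stop the experiment as soon as the policy selects a set that takes
the running value of $Z_j$ above $z$, before the customer responds. Then $A$ is the
event that the experiment is never stopped. By Eq.~\eqref{eq:kl} and the chain rule,
the KL-divergence from the stopped law under $P$ to that under $P'$ is at most
\[
\frac{2\eta^2}K\,z=\frac{36\eta B}J\le1296\,\frac{KBx}{NT}.
\]
By data processing, it is at least $P(A)\log(1/P'(A))-\log2$. Therefore
\[
P'(\cR>x)\ge P'(A)\ge\frac1{16}\exp\Big(-5184\,\frac{KBx}{NT}\Big),
\]
which completes the proof of Theorem~\ref{thm:tail}(b).\qed

\subsection{The minimax quantile}

Let $B_\delta=\sqrt{NT(1+\log(1/\delta)/K)}$. It suffices to show that $Q_\delta$ is
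of order $\min\{T,B_\delta\}$.

For the upper bound, apply Theorem~\ref{thm:tail}(a) with $B=B_\delta$ and
$x=B_\delta/c$. The failure probability is at most $\exp(-KB_\delta^2/(NT))\le\delta$.
Since also $\cR\le T$, we get $Q_\delta\le C\min\{T,B_\delta\}$.

For the lower bound, suppose that a policy has $\sup_{v,r}\Pr[\cR>x]\le\delta\le1/2$.
We may assume that $x<T/900$. Theorem~\ref{thm:tail}(b) with $B=x$ gives both
$x\ge\sqrt{NT}/900$ and $\log(1/\delta)\le\log16+CKx^2/(NT)$. Hence
\[
B_\delta^2\le(1+\log16)NT+Cx^2\le Cx^2 ,
\]
and Theorem~\ref{thm:quantile} follows.\qed

\end{document}
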